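# The Memory Cost of Pan-Private Uniformity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pan-private algorithm reads a stream once and keeps its internal state differentially private throughout. Amin, Joseph, and Mao showed that such algorithms test uniformity over $[k]$ with $\Theta(k^{2/3})$ samples. We ask how large the state has to be. Without privacy, or with central privacy, about $k/m$ bits suffice for a tester with $m$ samples.

We show that pan-privacy squares this requirement. For distance $\alpha$ and privacy parameter $\varepsilon$, the optimal memory is $\Theta\big(\frac{k^2}{\alpha^4m^2}\log(\frac2\varepsilon+\frac mk)\big)$ bits, for all $m$ from a constant multiple of the optimal sample size up to $k/\alpha^2$. In particular, a sample-optimal tester needs $\Theta(k^{2/3})$ bits, where a centrally private tester with as many samples needs $\tilde O(k^{1/3})$. The gap persists under approximate privacy until $\delta$ reaches order $k/m^2$, and then disappears. For a related promise problem, the gap is exponential.

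## 1 Introduction

A streaming algorithm may be asked to keep its state small, or to keep it private. The second requirement is *pan-privacy* [15]: an intruder who sees the state once, and later sees the output, should learn little about any one stream element.

The two requirements have similar effects on uniformity testing. For this discussion, fix the distance and privacy parameters. Diakonikolas, Gouleakis, Kane, and Rao [12] showed that a tester with $m$ samples needs about $k/m$ bits of memory. Amin, Joseph, and Mao [1] replaced the memory bound in that argument by a privacy bound. This showed that a pan-private tester needs $\Omega(k^{2/3})$ samples, which they matched with an algorithm.

Their two bounds disagree about the size of the state. The algorithm keeps $k^{2/3}$ noisy counters. The lower bound shows that, on the hard instance, these counters predict the next sample no better than $k^{1/3}$ stored samples would. It is natural to suspect that most of the state is redundant, and that a tester facing both constraints pays only for the more severe one.

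We show that the state cannot be compressed. The constraints compound: a tester with $b$ bits needs about $k/b$ samples without privacy, and $k/\sqrt b$ samples with pan-privacy.

### 1.1 Contributions

Write
$$m^*=\frac{k^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt k}{\alpha^2}.$$
Every $\varepsilon$-pan-private tester needs $\Omega(m^*)$ samples [1].

1. We show that a $b$-bit $\varepsilon$-pan-private state holds $O(mb/\log(2/\varepsilon))$ Fisher information about the distribution generating the stream, whatever the domain size (Section 3).

2. We determine the memory needed for pan-private uniformity testing up to a constant factor. There are absolute constants $c,C>0$ such that, for $k\ge250$, $\alpha\le1/10$, $\varepsilon\le1$, $Cm^*\le m\le k/\alpha^2$, and $0\le\delta\le ck/(\alpha^3m^2)$, the answer is
$$\Theta\left(\frac{k^2}{\alpha^4m^2}\,\log\Big(\frac2\varepsilon+\frac mk\Big)\right)\text{ bits}$$
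(Sections 4.2 and 5.1). At the upper end of this range, a constant number of counters suffices.

3. For constant $\alpha$ and $\varepsilon$, the condition on $\delta$ is optimal. Once $\delta$ is a large enough multiple of $k/m^2$, the memory falls to $O(\frac km\log k)$ (Section 4.3).

4. We give a testing problem that, with $m$ samples, takes $O(\log m)$ bits under central privacy and $\Theta(m)$ bits under pan-privacy (Section 5.2).

The second result can be compared with testing under communication limits. If each sample is compressed separately to $\ell$ bits, the public-coin sample complexity is $\Theta(k/(\alpha^22^{\ell/2}))$ [3]. So for constant $\alpha,\varepsilon$ and $b\le k^{2/3}$, a pan-private memory of $b$ bits is worth only as much as messages of $\log b$ bits.

### 1.2 Related Work

Pan-privacy is due to Dwork, Naor, Pitassi, Rothblum, and Yekhanin [15]. Lower bounds for the model appear there and in [21, 1, 4, 11]. They bound error or sample size for algorithms with unlimited memory. We know of no earlier sample–memory lower bound for pan-private testing beyond those that hold without privacy.

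Without privacy, uniformity testing requires $\Omega(k/(\alpha^2m))$ bits. In a range of parameters, $\Theta(k\log k/(\alpha^4m))$ bits is the exact answer [12]. Canonne and Yang [10] extended the range of this upper bound. Using domain compression [2], they also gave a tester with $O(k^2\log m/(\alpha^4m^2))$ bits. The tester of [1] compresses the domain in the same way, and running it with fewer groups gives a pan-private tester with $O(k^2/(\alpha^4m^2))$ counters. What is new in our upper bound is therefore the number of bits per counter. Our main contribution is the lower bound. Other work treats multiple passes [20] and unlimited samples [6].

Memory separations between private and non-private streaming are known in other settings. Dinur, Stemmer, Woodruff, and Zhou [13] proved one under cryptographic assumptions. Epasto, Lyu, and Manurangsi [17] proved an unconditional one for user-level continual release. Our separations are unconditional, use element-level privacy and a single output bit, and hold against central privacy.

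Several of our tools have precedents. The hard instance is a version of Paninski's [22], and the step-by-step divergence bound follows [12, 1]. Barnes, Han, and Özgür [5] bound the Fisher information of short messages. Our integration by parts is the one used in fingerprinting arguments [16]. Summing information over geometrically spaced time scales is an idea from Braverman, Garg, and Woodruff [7] and Braverman and Zamir [8].

| Setting | Previous Work | This Work |
|---|---|---|
| Non-private | $\tilde\Theta(k/m)$ [12, 10] | – |
| $\varepsilon$-central privacy | $\tilde\Theta(k/m)$, from [12, 10] | – |
| $\varepsilon$-pan-privacy | $\tilde O(k^2/m^2)$, implicit in [1]; $\Omega(k/m)$ [12] | $\Theta(k^2/m^2)$ |
| $(\varepsilon,\delta)$-pan-privacy, $\delta\le ck/m^2$ | as above | $\Theta(k^2/m^2)$ |
| $(\varepsilon,\delta)$-pan-privacy, $\delta\ge Ck/m^2$ | as above | $\tilde O(k/m)$ |

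*Figure 1: Bits of memory for uniformity testing, with constant $\alpha,\varepsilon$ and $Ck^{2/3}\le m\le k$. The central upper bound runs a non-private tester on $O(1/\varepsilon)$ segments of the stream and releases a noisy majority vote.*

## 2 Preliminaries

We write $\log$ for the base-2 logarithm and measure information in nats. Also $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. Throughout, $0<\varepsilon\le1$.

### 2.1 Central Differential Privacy

**Definition 1** ([14]). Two streams of length $m$ are *neighbors* if they differ in one position. A randomized map $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\mathbb P[\mathcal A(x)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$.

A streaming algorithm is *centrally private* if its output satisfies this definition. We omit $\delta$ when it is zero.

### 2.2 Pan-privacy with Bounded Memory

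**Definition 2.** A *$b$-bit algorithm* draws a public read-only seed and an initial state $M_0\in\{0,1\}^b$, independently of the data. At time $t$ it computes $M_t\in\{0,1\}^b$ from the seed, $t$, $M_{t-1}$, the element $x_t$, and fresh coins. Its output is computed from the seed, $M_m$, and fresh coins. The algorithm is *$(\varepsilon,\delta)$-pan-private* if, for every seed and every $t$, the pair $(M_t,\text{output})$ is $(\varepsilon,\delta)$-differentially private.

As in [1], updates are atomic. We charge only for the state held between updates. Leaving the seed and the clock free strengthens the lower bounds, and storing them would add $O(\log(km))$ bits to our testers.

## 3 Pan-privacy and Memory

We begin with a limit on what a small private state can record. Fix a $b$-bit algorithm and its seed. Feed it i.i.d. samples $X_1,\dots,X_m$ from a distribution $p$ with full support on a finite set. Norms and inner products in this section are weighted by $p$, so $\|f\|_2^2=\sum_xp(x)f(x)^2$ and $\|f\|_1=\sum_xp(x)|f(x)|$.

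Define the *score* of $M_t$ by
$$G_t(x)=\sum_{i=1}^t\left(\frac{\mathbb P[X_i=x\mid M_t]}{p(x)}-1\right).$$
If $p$ is perturbed to $p(1+\eta\varphi)$, where $\varphi$ has mean zero, then the log-likelihood of $M_t$ has derivative $\langle\varphi,G_t\rangle$ at $\eta=0$. Thus $\mathbb E\|G_t\|_2^2$ is the trace of the Fisher information of the state. We also use the clipped quantity
$$F_t(\Lambda)=\mathbb E\sum_xp(x)\min\big(G_t(x)^2,\Lambda^2\big).$$

One raw sample from $[k]$ occupies $\log k$ bits and has Fisher information $k-1$. Its score is a single tall spike. The proof below shows that privacy forbids such spikes, and that a score without spikes is expensive to store.

**Theorem 1.** *Suppose the algorithm is $(\varepsilon,\delta)$-pan-private with $\varepsilon\ge1/m$, and let $\Lambda=\lceil2\varepsilon m\rceil$. For every $t\le m$,*
$$F_t(\Lambda)\le\frac{324\,mb}{\log(2/\varepsilon)}\qquad\text{and}\qquad\mathbb E\big\|(|G_t|-\Lambda)_+\big\|_1\le2\delta m.$$
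*In particular, if $\delta=0$ then $\mathbb E\|G_t\|_2^2\le324\,mb/\log(2/\varepsilon)$.*

*Proof.* The first of our two lemmas uses only privacy.

**Lemma 1.** $\mathbb E\|(|G_t|-2\varepsilon m)_+\|_1\le2\delta m$.

*Proof.* Fix $i$ and $x$. Let $\nu$ be the law of $M_t$, and let $\nu_x$ be its law given $X_i=x$. Averaging the privacy guarantee over the independent samples gives $\nu_x(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\nu_x(E)+\delta$ for all $E$. Hence, summing over states $\sigma$,
$$\sum_\sigma\big(\nu_x(\sigma)-e^\varepsilon\nu(\sigma)\big)_+\le\delta,\qquad\sum_\sigma\big(e^{-\varepsilon}\nu(\sigma)-\nu_x(\sigma)\big)_+\le\delta.$$
The $i$th term of $G_t(x)$ is $\gamma_i=\nu_x(M_t)/\nu(M_t)-1$. Since $|e^{\pm\varepsilon}-1|\le2\varepsilon$, we get $\mathbb E(|\gamma_i|-2\varepsilon)_+\le2\delta$. Now use $(|G_t(x)|-2\varepsilon m)_+\le\sum_i(|\gamma_i|-2\varepsilon)_+$ and average over $x$. ∎

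The second lemma uses only memory. It charges the state once for each time scale between $\Lambda$ and the length of the stream.

**Lemma 2.** *For integers $T\ge t$ and $1\le\Lambda\le T$,*
$$F_t(\Lambda)\le\frac{54\,Tb}{1+\lfloor\log(T/\Lambda)\rfloor}.$$

*Proof.* Extend the i.i.d. stream to all integer times, and have the algorithm ignore the samples outside $[1,t]$. Thus $M_s=M_0$ for $s\le0$ and $M_s=M_t$ for $s\ge t$.

Call $\tau$ a *scale* if $\tau\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$ and $\tau\le T$. Define
$$d_\tau(s)=H(M_s\mid M_{s-2\tau})-H(M_s\mid M_{s-\tau}),\qquad D_\tau=\sum_{s\in\mathbb Z}d_\tau(s).$$
We have $d_\tau(s)=0$ unless $0<s<3T$. For fixed $s$, the sum of $d_\tau(s)$ over the scales telescopes to at most $H(M_s)\le b$. Therefore $\sum_\tau D_\tau\le3Tb$. There are $1+\lfloor\log(T/\Lambda)\rfloor$ scales, so it is enough to prove
$$F_t(\Lambda)\le18D_\tau\quad\text{for every scale }\tau.\tag{1}$$

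Fix $\tau$, and let $B_s$ be the block of times $(s-2\tau,s-\tau]$. Given $M_{s-\tau}$, the state $M_s$ is independent of $(M_{s-2\tau},X_{B_s})$. The samples in $B_s$ are independent of each other and of $M_{s-2\tau}$. These two facts give
$$d_\tau(s)\ge I(X_{B_s};M_s\mid M_{s-2\tau})\ge\sum_{i\in B_s}I(X_i;M_{s-2\tau},M_s).$$
For $i\in B_s$, put
$$h_{i,s}(x)=\frac{\mathbb P[X_i=x\mid M_{s-2\tau},M_s]}{p(x)}-1.$$
By Fact 1 in Appendix C,
$$\sum_{i\in B_s}\mathbb E\sum_xp(x)\min\big(h_{i,s}(x)^2,|h_{i,s}(x)|\big)\le3d_\tau(s).\tag{2}$$

We next express the score through these functions. Given $(M_{s-2\tau},M_s)$, the state $M_t$ is independent of $X_i$. This is the Markov property if $s\le t$, and otherwise $M_t=M_s$. So
$$\mathbb E[h_{i,s}(x)\mid M_t]=\frac{\mathbb P[X_i=x\mid M_t]}{p(x)}-1,$$
which is zero for $i\notin[1,t]$. Each $i$ lies in exactly $\tau$ blocks, so
$$G_t=\mathbb E\Big[\frac1\tau\sum_s\sum_{i\in B_s}h_{i,s}\ \Big|\ M_t\Big].\tag{3}$$

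Split $h_{i,s}$ into $h'_{i,s}=\min(h_{i,s},1)$ and $h''_{i,s}=(h_{i,s}-1)_+$. As $h_{i,s}\ge-1$, both $(h'_{i,s})^2$ and $h''_{i,s}$ are at most $\min(h_{i,s}^2,|h_{i,s}|)$. Center the two parts:
$$u_s=\sum_{i\in B_s}\big(h'_{i,s}-\mathbb E[h'_{i,s}\mid M_{s-2\tau}]\big),\qquad v_s=\sum_{i\in B_s}\big(h''_{i,s}-\mathbb E[h''_{i,s}\mid M_{s-2\tau}]\big).$$
Let $u=\frac1\tau\sum_su_s$ and $v=\frac1\tau\sum_sv_s$. Since $\mathbb E[h_{i,s}\mid M_{s-2\tau}]=0$, Equation (3) says that $G_t=\mathbb E[u+v\mid M_t]$.

By (2), Cauchy–Schwarz, and the triangle inequality,
$$\mathbb E\|u_s\|_2^2\le3\tau d_\tau(s),\qquad\mathbb E\|v_s\|_1\le6d_\tau(s).$$
Each $u_s$ is determined by the states up to time $s$ and has mean zero given the states up to time $s-2\tau$. The $u_s$ in one residue class modulo $2\tau$ are therefore orthogonal. Applying Cauchy–Schwarz across the $2\tau$ classes, we obtain
$$\mathbb E\|u\|_2^2\le\frac{2\tau}{\tau^2}\sum_s\mathbb E\|u_s\|_2^2\le6D_\tau,\qquad\mathbb E\|v\|_1\le\frac{6D_\tau}\tau.$$

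Finally, let $\phi$ be $G_t$ clipped to $[-\Lambda,\Lambda]$. It is determined by $M_t$ and satisfies $\phi^2\le\phi G_t$. Writing $F=F_t(\Lambda)=\mathbb E\|\phi\|_2^2$ and using $\Lambda\le\tau$,
$$F\le\mathbb E\langle\phi,u+v\rangle\le\sqrt{6D_\tau F}+\frac{6\Lambda D_\tau}\tau\le\frac F2+9D_\tau.$$
This proves (1). ∎

To finish Theorem 1, apply Lemma 2 with $T=3m$. Since $\Lambda\le3\varepsilon m$, its denominator is at least $1+\lfloor\log(1/\varepsilon)\rfloor\ge\frac12\log(2/\varepsilon)$. Lemma 1 gives the second inequality. ∎

When the stream is much longer than the domain, concentration of the counts also limits spikes. Appendix B proves the following supplement, which we need only for the $m/k$ inside the logarithm.

**Lemma 3.** *Suppose $p$ is a distribution on $[k]$ with $\frac1{2k}\le p(x)\le\frac2k$ for all $x$, and $m\ge2k$. Then $F_t(3m)=O(mb/\log(m/k))$ for all $t\le m$.*

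## 4 Uniformity Testing

Let $U_k$ be the uniform distribution on $[k]$.

**Definition 3.** A *uniformity tester* receives $m$ i.i.d. samples from $p$. It must answer "uniform" if $p=U_k$ and "non-uniform" if $\|p-U_k\|_{TV}\ge\alpha$, in each case with error probability at most $1/3$.

### 4.1 Warmup: BucketTest

We first need a private counter with few states. Let $Z$ be the two-sided geometric variable with $\mathbb P[Z=z]\propto e^{-\varepsilon|z|/2}$ on $\mathbb Z$ [18]. Its variance is at most $8/\varepsilon^2$. For an integer $Q\ge1$, let $[y]_Q$ denote $y$ clipped to $[0,Q]$.

A *counter with cap $Q$* holds a value $H\in\{0,\dots,Q\}$, initially distributed as $[Z]_Q$. An increment acts as follows.

- If $H=0$, it sets $H=1$ with probability $1-e^{-\varepsilon/2}$.
- If $0<H<Q$, it adds one.
- If $H=Q$, it does nothing.

The *readout* is the final value plus a fresh copy $Z'$ of $Z$.

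**Lemma 4.** *After $N$ increments, $H$ is distributed as $[Z+N]_Q$. Adding or removing one increment changes the joint law of the value at any fixed time and the readout by a factor of at most $e^{\varepsilon/2}$.*

*Proof.* For $N\ge0$ we have $\mathbb P[Z+N=0\mid Z+N\le0]=1-e^{-\varepsilon/2}$. The first claim follows by induction.

If the extra increment precedes the intrusion, the observed pair is distributed as a fixed post-processing of $Z+N$ or of $Z+N+1$. If it follows the intrusion, the observed value has the same law in both executions. Given that value, the final values can be coupled to differ by at most one, and $Z'$ hides this difference. ∎

BucketTest uses these counters to compare the masses of given sets with their uniform masses. Let $f(y)=\mathbb E\,[Z+\mathrm{Poisson}(y)]_Q$. The Poisson phase lengths below are part of the seed.

> **Algorithm 1: BucketTest**
>
> **Input:** disjoint buckets $S_1,\dots,S_n\subseteq[k]$, each of size at most $g$, and a rate $\mu$.
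>
> 1. Set $\lambda=\mu g$ and $Q=\lceil100\lambda\rceil$. Create counters $H_j,H_j'$ with cap $Q$ for $j\in[n]$.
> 2. Read $\mathrm{Poisson}(\mu k)$ elements. For each one in $S_j$, increment $H_j$.
> 3. Read another $\mathrm{Poisson}(\mu k)$ elements. For each one in $S_j$, increment $H'_j$.
> 4. Let $Y_j$ and $Y_j'$ be the readouts of $H_j$ and $H'_j$, each minus $f(\mu|S_j|)$.
> 5. Answer "non-uniform" if and only if $\sum_jY_jY_j'>250\,Q\sqrt n$.

Write $W_j=kp(S_j)-|S_j|$. The next lemma is a mean and variance calculation, given in Appendix A.

**Lemma 5.** *BucketTest is $\varepsilon$-pan-private. Suppose $\lambda\ge1/\varepsilon^2$, and let $C_0=5\cdot10^7$. If $p=U_k$, it answers "uniform" with probability at least $0.999$. If*
$$\sum_j\min(W_j^2,g^2)\ge C_0\,g\sqrt n/\mu,$$
*it answers "non-uniform" with probability at least $0.999$.*

### 4.2 Memory-optimal tester: SmallPanTest

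If the buckets partition the domain, as in [1], each counter must count to about $m/n$. This is wasteful, because counts of order $1/\varepsilon^2$ already fluctuate as much as the privacy noise. We therefore discard most of the domain. The part of $p$ lying *below* $1/k$ is spread over many elements, so a random part of the domain still shows it.

For integers $n,g,r$ with $k\le ngr\le4k$, draw *random buckets* as follows.

1. Pad $[k]$ with dummy elements to size $ngr$. Arrange it in $n$ rows of $g$ cells, with $r$ elements in each cell.
2. Each cell nominates a uniformly random one of its elements. The nominations are pairwise independent.
3. Each cell tosses a fair coin. The coins are 4-wise independent and independent of the nominations.
4. Let $S_j$ contain the non-dummy nominees of row $j$ whose coins show heads.

When $r$ is a power of two, random polynomials over a binary field supply these choices from an $O(\log k)$-bit seed. Appendix A proves the following version of domain compression [2, 1].

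**Lemma 6.** *Suppose $\|p-U_k\|_{TV}\ge\alpha$, and either $r=1$ or $\alpha k\ge8r$. With probability at least $1/24$,*
$$\sum_j\min(W_j^2,g^2)\ge\alpha^2ng/320^2.$$

> **Algorithm 2: SmallPanTest**
>
> 1. Set $\mu=m/(1000k)$ and $n=\lceil C_1/(\alpha^4\mu^2)\rceil$, where $C_1=320^4C_0^2$.
> 2. Set $w=\lceil k/n\rceil$ and $g=\min\big(w,\big\lceil\frac1{\varepsilon^2\mu}+\frac{32}{\alpha n}\big\rceil\big)$. Let $r\ge1$ be the least power of two with $gr\ge w$.
> 3. Draw the phase lengths for 50 runs of BucketTest. If their sum exceeds $m$, answer "uniform" and stop.
> 4. Perform the runs one after another, with independent random buckets, reusing the memory. Answer "non-uniform" if and only if some run does.

**Theorem 2.** *There is an absolute constant $C$ such that, for $Cm^*\le m\le k/\alpha^2$, SmallPanTest is an $\varepsilon$-pan-private uniformity tester using*
$$O\left(\frac{k^2}{\alpha^4m^2}\log\Big(\frac2\varepsilon+\frac mk\Big)\right)\text{ bits.}$$

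*Proof.* **Privacy.** Each element affects one run. The intruder's view is a function of at most one state of that run, its answer, and the other runs, which are independent of it. Lemma 5 applies.

**Accuracy.** Since $\alpha^2\mu\le1$, we have $n\le2C_1/(\alpha^4\mu^2)$. For large $C$, the two terms of $m^*$ then give $n\le\varepsilon^2\mu k$ and $n\le k$. In particular, $k\le ngr\le2nw\le4k$.

If $g=w$, then $r=1$ and $\lambda\ge\mu k/n\ge1/\varepsilon^2$. Otherwise the choice of $g$ gives $\lambda\ge1/\varepsilon^2$ and $\alpha k/r\ge\alpha ng/4\ge8$. So Lemmas 5 and 6 apply in both cases. The choice of $n$ ensures that $\alpha^2ng/320^2\ge C_0g\sqrt n/\mu$.

A single run therefore rejects a far distribution with probability at least $1/25$, and rejects $U_k$ with probability at most $1/1000$. On an unlimited stream, the 50 runs err with probability at most $\max(e^{-2},0.05)<0.14$. By Markov's inequality, the cutoff in Step 3 adds at most $0.1$.

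**Memory.** The state consists of $2n$ counters and one further bit. We have
$$\lambda\le\frac1{\varepsilon^2}+\frac{32\mu}{\alpha n}+\mu\le\frac1{\varepsilon^2}+32\mu^3+\mu,$$
so each counter takes $O(\log(2/\varepsilon+m/k))$ bits. ∎

### 4.3 A tester for large $\delta$

The bipartite collision tester of [12] stores about $k/m$ raw samples and compares later samples with them. If the stored positions are chosen at random, each element is exposed with probability about $k/m^2$. Appendix A turns this into the following result.

**Theorem 3.** *For every $\alpha$ and $\varepsilon$ there is $C=C(\alpha,\varepsilon)$ such that, for $C\sqrt k\le m\le k$, there is an $(\varepsilon,Ck/m^2)$-pan-private uniformity tester with $m$ samples and at most $C\frac km\log k$ bits.*

Such a $\delta$ is too large to be a useful privacy guarantee. The purpose of Theorem 3 is to show that the condition on $\delta$ in the next section cannot be relaxed.

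## 5 Lower Bounds

A tester gains evidence against uniformity only to the extent that its state predicts the next sample. In [12] this predictive power is bounded using memory, and in [1] it is bounded using privacy. We bound it by the Fisher information of the state. Theorem 1 then lets us use both constraints together.

### 5.1 Memory Lower Bound

**Theorem 4.** *Let $k\ge250$, $\alpha\le1/10$, $1/m\le\varepsilon\le1$, and $\delta\le10^{-5}k/(\alpha^3m^2)$. Every $(\varepsilon,\delta)$-pan-private $b$-bit uniformity tester with $m$ samples has*
$$b=\Omega\left(\frac{k^2}{\alpha^4m^2}\log\Big(\frac2\varepsilon+\frac mk\Big)\right).$$
*This holds even if the tester may err with probability $0.4$.*

*Proof.* Let $K=\lfloor k/2\rfloor$ and $a=5\alpha\le1/2$. Draw $\theta$ uniformly from $[-a,a]^K$, and set
$$p_\theta(2j-1)=\frac{1+\theta_j}k,\qquad p_\theta(2j)=\frac{1-\theta_j}k.$$
If $k$ is odd, the last element has mass $1/k$. Let $\mathbb P_1$ be the law of an execution on samples from this random $p_\theta$. Let $\mathbb P_0$ be the law of an execution on uniform samples.

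We have $\|p_\theta-U_k\|_{TV}=\frac1k\sum_j|\theta_j|$. The sum $\sum_j|\theta_j|/a$ has mean $K/2$ and variance $K/12$, and $k/5\le0.41K$. Since $K\ge125$, Chebyshev's inequality shows that $p_\theta$ is $\alpha$-far from uniform with probability at least $11/12$.

The tester thus rejects with probability at least $0.55$ under $\mathbb P_1$ and at most $0.4$ under $\mathbb P_0$. Fix a seed for which the gap is at least $0.15$. Let $\mathrm{KL}_t$ be the divergence of the law of $M_t$ under $\mathbb P_1$ from its law under $\mathbb P_0$. Then $\mathrm{KL}_0=0$, and Pinsker's inequality gives $\mathrm{KL}_m\ge0.045$.

All expectations below are under $\mathbb P_1$. Fix $t<m$ and put
$$\bar\theta=\mathbb E[\theta\mid M_t],\qquad V_t=\mathbb E\sum_j\bar\theta_j^2.$$
Given $M_t$, the next sample has law $p_{\bar\theta}$ under $\mathbb P_1$ and law $U_k$ under $\mathbb P_0$. Data processing, the chain rule, and the bound of KL divergence by $\chi^2$ divergence give
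$$\mathrm{KL}_{t+1}\le\mathrm{KL}_t+\mathbb E\,\chi^2(p_{\bar\theta}\,\|\,U_k)=\mathrm{KL}_t+\frac{2V_t}k.\tag{4}$$

We now relate $V_t$ to the score. Let $G^\theta$ be the score of $M_t$ under $p_\theta$. For a state $\sigma$, the probability $\pi_\sigma(\theta)=\mathbb P[M_t=\sigma\mid\theta]$ is a polynomial in $\theta$. Differentiating the product measure gives
$$\partial_j\pi_\sigma(\theta)=\pi_\sigma(\theta)\cdot\frac{G^\theta(2j-1)-G^\theta(2j)}k,$$
where the score is evaluated at $M_t=\sigma$. Integration by parts on $[-a,a]$ gives
$$\mathbb E[\theta_j\pi_\sigma(\theta)]=\mathbb E\Big[\frac{a^2-\theta_j^2}2\,\partial_j\pi_\sigma(\theta)\Big].$$
Multiply by the value of $\bar\theta_j$ at $\sigma$, and sum over $\sigma$ and $j$:
$$V_t=\sum_j\mathbb E[\bar\theta_j\theta_j]=\sum_j\mathbb E\Big[\bar\theta_j\,\frac{a^2-\theta_j^2}{2k}\big(G^\theta(2j-1)-G^\theta(2j)\big)\Big].$$
Define $\psi(2j-1)=\psi(2j)=|\bar\theta_j|$, with $\psi=0$ on an unpaired element. Since $p_\theta(x)\ge1/(2k)$,
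$$V_t\le a^2\,\mathbb E\sum_xp_\theta(x)\,\psi(x)\,|G^\theta(x)|.\tag{5}$$

Let $\Lambda=\lceil2\varepsilon m\rceil$, and let $F$ be the supremum of $F_t(\Lambda)$ over all $t\le m$ and all $p_\theta$. In (5), write
$$|G^\theta|=\min(|G^\theta|,\Lambda)+(|G^\theta|-\Lambda)_+.$$
For the first part, use Cauchy–Schwarz and $\mathbb E\sum_xp_\theta(x)\psi(x)^2=2V_t/k$. For the second, use $\psi\le a$ and Theorem 1. This yields
$$V_t\le a^2\sqrt{\frac{2V_tF}k}+2a^3\delta m\le\frac{V_t}2+\frac{a^4F}k+2a^3\delta m.$$
Solving for $V_t$ and summing (4) over $t$, we get
$$0.045\le\mathrm{KL}_m\le\frac{4a^4mF}{k^2}+\frac{8a^3\delta m^2}k.$$
The last term is at most $0.01$ by our assumption on $\delta$. Hence
$$F=\Omega\left(\frac{k^2}{\alpha^4m}\right).\tag{6}$$

On the other hand, $F=O(mb/\log(2/\varepsilon+m/k))$. This follows from Theorem 1 if $m/k\le2/\varepsilon$. Otherwise it follows from Lemma 3, since $\Lambda\le3m$. Comparing with (6) completes the proof. ∎

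Inserting the trivial estimate $F\le\Lambda^2\le9\varepsilon^2m^2$ into (6) recovers the bound $m=\Omega(k^{2/3}/(\alpha^{4/3}\varepsilon^{2/3}))$ of [1].

The conditions $m^*\le m\le k/\alpha^2$ imply $m\ge1/\varepsilon^2$. So Theorems 2 and 4 match throughout the range stated in Section 1.1.

### 5.2 Exponential Separation from Central Privacy

We can widen the gap by attaching to each sample a hint that pan-private algorithms cannot use. Let $q$ be a prime in $[400k^2,800k^2]$. In *hinted uniformity testing*, samples lie in $[k]\times\mathbb F_q^2$. With error probability at most $1/3$, the algorithm must distinguish

- the uniform distribution, from
- any product $p\times U_\ell$, where $\|p-U_k\|_{TV}\ge1/10$ and $U_\ell$ is uniform on a non-vertical line $\ell\subset\mathbb F_q^2$.

**Theorem 5.** *Let $\varepsilon=1$, $k\ge250$, and $Ck^{2/3}\le m\le k$ for a large absolute constant $C$. With $m$ samples, hinted uniformity testing takes $O(\log k)$ bits under central privacy and $\Theta(k^2/m^2)$ bits under pan-privacy. For $m=\Theta(k^{2/3})$, these bounds are $O(\log m)$ and $\Theta(m)$.*

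*Proof.* The central algorithm checks whether the first three hints are collinear. Under the uniform distribution, this happens with probability at most $2/q$. It reports the result truthfully with probability $e/(1+e)>0.73$ and flips it otherwise. The pan-private upper bound is Theorem 2, applied to the first coordinates.

For the lower bound, we remove the hints using the hybrid argument of Cheu and Ullman [11]. Fix a pan-private algorithm, its seed, and $p$. Choose the non-vertical line $\ell$ uniformly. In hybrid $i$, the first $i$ hints are uniform on the plane and the rest are uniform on $\ell$.

Let $\nu_y$ be the law of $M_i$ when hint $i$ equals $y$ and the earlier hints are uniform. Let $\nu$ be the average of $\nu_y$ over the plane. By privacy, $\varphi_\sigma(y)=\nu_y(\sigma)/\nu(\sigma)-1$ lies in $[-2,2]$, and it has mean zero over the plane.

Given $\ell$, hybrids $i-1$ and $i$ proceed identically after time $i$. The total variation distance between their outputs is therefore at most
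$$\frac12\sum_\sigma\nu(\sigma)\,\mathbb E_\ell\Big|\frac1q\sum_{y\in\ell}\varphi_\sigma(y)\Big|.$$
A random non-vertical line meets each column in a uniform point, and these $q$ points are pairwise independent. So the inner average has mean zero and variance at most $4/q$, and the display is at most $1/\sqrt q$. Hybrids $0$ and $m$ thus differ by at most $m/\sqrt q\le1/20$.

Now run the algorithm on samples from $[k]$, supplying fresh uniform hints. The result is a pan-private uniformity tester for $\alpha=1/10$. It has the same memory and errs with probability at most $1/3+1/20<0.4$. Theorem 4 applies. ∎

## A Uniformity Testing Upper Bound Proofs

Throughout, $z(x)=kp(x)-1$, with $z=0$ on dummy elements. We have $z_-\le1$ and $\sum_xz_+(x)=\sum_xz_-(x)=k\|p-U_k\|_{TV}$.

**Proof of Lemma 5.** On a fixed stream the counters are independent. Replacing one element adds or removes one increment in at most two of them. Privacy follows from Lemma 4.

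By Poissonization, the $2n$ counters receive independent Poisson numbers of increments. Those for bucket $j$ have mean $y_j=\mu|S_j|+\mu W_j$. So the variables $Y_j,Y'_j$ are all independent, with
$$\mathbb EY_j=\mathbb EY'_j=\Delta_j:=f(y_j)-f(\mu|S_j|).$$
Note that $\lambda\ge1$ and $\mathrm{Var}\,Z\le8\lambda$.

We first bound the means. Differentiating the Poisson law gives
$$f'(y)=\mathbb P[0\le Z+\mathrm{Poisson}(y)\le Q-1]\ge0.$$
For $y\le2\lambda$, Markov's inequality gives $f'(y)\ge\frac12-(\mathbb E|Z|+y)/Q\ge\frac13$. Since $\mu|S_j|\le\lambda$, it follows that
$$|\Delta_j|\ge\frac\mu3\min(|W_j|,g).$$

Next we bound the variance of $H=[Z+\mathrm{Poisson}(y)]_Q$. Clipping does not increase variance, so $\mathrm{Var}\,H\le y+8\lambda\le3Q$ when $y\le2Q$. When $y>2Q$, Chebyshev's inequality gives
$$\mathrm{Var}\,H\le Q^2\,\mathbb P[H<Q]\le Q^2\,\frac{y+8\lambda}{(y/2)^2}\le4Q.$$
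Adding the readout noise, $\mathrm{Var}\,Y_j\le5Q$.

The statistic $\sum_jY_jY'_j$ therefore has mean $D=\sum_j\Delta_j^2$ and variance at most $25Q^2n+10QD$. If $p=U_k$, then $D=0$, and the statistic exceeds $250Q\sqrt n$ with probability at most $1/2500$. Under the other hypothesis,
$$D\ge C_0\lambda\sqrt n/9\ge5\cdot10^4\,Q\sqrt n.$$
The statistic is then at most $D/2$ with probability at most $4(25Q^2n+10QD)/D^2<10^{-3}$. ∎

**Proof of Lemma 6.** Let $A_j$ be the sum of $z_-$ over the nominees of row $j$, and let $A=\sum_jA_j$. Then $\mathbb EA\ge\alpha k/r$, and pairwise independence gives $\mathrm{Var}\,A\le\mathbb EA$. Either $r=1$ and $A$ is constant, or $\mathbb EA\ge8$. In both cases, with probability at least $1/2$,
$$A\ge\frac{\alpha k}{2r}\ge\frac{\alpha ng}8.$$
Fix nominations for which this holds.

Let $z_1,\dots,z_g$ be the values of $z$ at the nominees of row $j$. Then $W_j=\frac12\sum_iz_i+\frac12\sum_i\xi_iz_i$, where the $\xi_i$ are 4-wise independent signs. Expanding gives
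$$\mathbb EW_j^2\ge\frac14\sum_iz_i^2\ge\frac{A_j^2}{4g},\qquad\mathbb EW_j^4\le3(\mathbb EW_j^2)^2.$$
Call row $j$ *good* if $|W_j|\ge A_j/(4\sqrt g)$. By the Paley–Zygmund inequality, each row is good with probability at least $3/16$.

The fraction of $A$ carried by good rows lies in $[0,1]$ and has mean at least $3/16$. It is therefore at least $1/10$ with probability at least $3/16-1/10>1/12$. In that event, since $A_j/(4\sqrt g)\le g$,
$$\sum_j\min(|W_j|,g)\ge\frac A{40\sqrt g}\ge\frac{\alpha n\sqrt g}{320}.$$
Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 3.** Constants in this proof may depend on $\alpha$ and $\varepsilon$. We make $R=\lceil30/\alpha\rceil$ successive runs and reject if any of them rejects. Each run has two phases of $m'=\lfloor m/(2R)\rfloor$ samples. Let $s=C_2k/m'$ for a large constant $C_2$, so that $s\ge C_2$. Then take $C$ large enough that $2s\le m'$ and $s^2\le\alpha k/12$.

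A run privately draws $N\sim\mathrm{Poisson}(s)$ and accepts at once if $N>2s$. This has probability at most $1/s$. Otherwise it proceeds as follows.

1. Select $N$ uniformly random positions of the first phase, and store the set $S$ of their values. The selection can be made online by keeping the number of positions still to be chosen.
2. Count the second-phase samples that lie in $S$, using a counter with cap $m'$.
3. Reject if the readout exceeds $\frac{m'}k(|S|+s\alpha^2/4)$.

This takes $O(s\log k)$ bits.

*Privacy.* A first-phase position is selected with probability at most $2s/m'=O(k/m^2)$, independently of the data. If it is not selected, its value affects nothing. A second-phase position is protected by Lemma 4.

*Accuracy.* By Lemma 4, the readout can be coupled to lie within $|Z|+|Z'|$ of the true count. If $p=U_k$, that count has mean $m'|S|/k$ and variance at most $2C_2$. The threshold lies $C_2\alpha^2/4$ above the mean, so the run rejects with probability $O(1/C_2)$.

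Similarly, suppose that $N\le2s$ and
$$kp(S)\ge|S|+s\alpha^2/2.\tag{7}$$
Then the count dominates a binomial variable of mean $\frac{m'}k(|S|+s\alpha^2/2)\le3C_2$. The run therefore rejects with probability $1-O(1/C_2)$.

Now let $\beta=\|p-U_k\|_{TV}\ge\alpha$. We analyze $S$ without the cutoff on $N$, at a cost of $1/s$ in probability. There are two cases.

Suppose some $x$ has $p(x)>\alpha/(4s)$. It enters $S$ with probability at least $1-e^{-\alpha/4}\ge\alpha/8$. In that event $kp(S)\ge3s$, which gives (7) whenever $N\le2s$.

Otherwise, each $x$ enters $S$ independently, with probability between $(1-\alpha/4)sp(x)$ and $sp(x)$. We have $kp(S)-|S|\ge\sum_{x\in S}\min(z(x),1)$. This sum has variance at most $s$. Using $\min(z,1)(1+z)\ge z$ for $z\ge0$, and $\sum_xz_-(x)^2\ge\beta^2k$, its mean is at least
$$(1-\alpha/4)s\beta-s(\beta-\beta^2)\ge\tfrac34s\alpha^2.$$
So (7) holds with probability $1-O(1/C_2)$.

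In either case, a run rejects with probability at least $\alpha/8-O(1/C_2)$. For large $C_2$, the $R$ runs together err with probability below $1/3$ under both hypotheses. ∎

## B Long Streams

**Proof of Lemma 3.** Let $\lambda=\lceil3m/k\rceil$ and $T=\lambda k$. Pad the stream to length $T$, and have the algorithm ignore everything after time $t$. It suffices to show that $F_t(T)=O(Tb/\log\lambda)$. For bounded $\lambda$ this is Lemma 2 with $\Lambda=T$, so assume that $\lambda$ exceeds a large absolute constant.

Let $L=\lambda^{1/10}$ and $\Lambda=\lceil T/L\rceil$. Lemma 2 gives $F_t(\Lambda)=O(Tb/\log\lambda)$. It remains to handle the elements with $|G_t(x)|>\Lambda$.

Cut the stream into $\lambda$ blocks of length $k$, and let $N_j(x)$ count the occurrences of $x$ in block $j$. Let $W^{(1)}_x$ and $W^{(2)}_x$ be the centered versions of
$$\sum_j\min(N_j(x),L)\qquad\text{and}\qquad\sum_j(N_j(x)-L)_+.$$
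Put $u_i(x)=\mathbb E[W^{(i)}_x\mid M_T]$. Then $u:=pG_t=u_1+u_2$.

Pointwise, $p\min(G_t^2,T^2)\le8k\min(u^2,\lambda^2)$. Also, $|G_t|>\Lambda$ implies $|u|>\lambda^{0.9}/2$. One of $|u_1|,|u_2|$ is at least $|u|/2$, so
$$F_t(T)\le F_t(\Lambda)+8k\,\mathbb E\sum_x\Big(\frac{64\,u_1(x)^4}{\lambda^{1.8}}+4\min\big(u_2(x)^2,\lambda^2\big)\Big).\tag{8}$$

*The term $u_1$.* Let $h_j(x)$ be the conditional expectation of the centered variable $\min(N_j(x),L)-\mathbb E\min(N_j(x),L)$, given $(M_{(j-1)k},M_{jk})$. As in Lemma 2, $u_1=\mathbb E[\sum_jh_j\mid M_T]$. For each $x$, the $h_j(x)$ are martingale differences bounded by $L$.

Condition on $M_{(j-1)k}$, which is independent of block $j$. By Hoeffding's lemma and Fact 2, Lemma 7 applies with $v=L^2$ and $s_0=\infty$. It gives $\mathbb E\sum_xh_j(x)^2\le8L^2b$. Jensen's inequality and Fact 3 now yield
$$\mathbb E\sum_xu_1(x)^4\le O(1)\sum_x\mathbb E\Big(\sum_jh_j(x)^2\Big)^2\le O(\lambda L^2)\sum_{j,x}\mathbb Eh_j(x)^2=O(\lambda^{2.4}b).$$
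This term contributes $O(k\lambda^{0.6}b)$ to (8).

*The term $u_2$.* Let $s_0=\frac12\ln L$ and $Y=(N_j(x)-L)_+$. The count $N_j(x)$ is binomial with mean at most 2, so $\mathbb P[N_j(x)=i]\le(2e/i)^i$. For $|s|\le s_0$ and large $\lambda$,
$$\ln\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb E[e^{sY}-1-sY]\le s^2\,\mathbb E[Y^2e^{s_0Y}]\le s^2\sum_{i>L}i^2\Big(\frac{2e}{\sqrt L}\Big)^i\le\frac{s^2}\lambda.$$
The $\lambda$ blocks are independent, so Lemma 7 applies to the $W^{(2)}_x$ with $v=1$. Hence
$$\mathbb E\sum_x\min\big(u_2(x)^2,\lambda^2\big)\le\frac\lambda{s_0}\,\mathbb E\sum_x\min\big(u_2(x)^2,s_0|u_2(x)|\big)\le\frac{8\lambda b}{s_0}.$$
Every term of (8) is thus $O(Tb/\log\lambda)$. ∎

## C Information Theory and Probability

**Fact 1.** If $p(1+h)$ is a distribution, then
$$D_{KL}\big(p(1+h)\,\|\,p\big)=\sum_xp(x)\big[(1+h(x))\ln(1+h(x))-h(x)\big]\ge\frac13\sum_xp(x)\min\big(h(x)^2,|h(x)|\big).$$
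Indeed, the bracket is at least $h^2/2$ for $-1\le h\le0$, and at least $h^2/(2+2h/3)$ for $h\ge0$.

**Fact 2** ([19]). The coordinates of independent multinomial vectors are negatively associated. So are nondecreasing functions of disjoint sets of these coordinates. If $(W_x)$ is negatively associated and the numbers $s_x$ have a common sign, then $\mathbb E\prod_xe^{s_xW_x}\le\prod_x\mathbb Ee^{s_xW_x}$.

**Fact 3** ([9]). Martingale differences $h_j$ satisfy $\mathbb E(\sum_jh_j)^4\le C\,\mathbb E(\sum_jh_j^2)^2$ for an absolute constant $C$.

**Lemma 7.** *Let $(W_x)$ be negatively associated, with $\ln\mathbb Ee^{sW_x}\le vs^2$ for $|s|\le s_0$. Let $M$ take at most $2^b$ values, and put $w_x=\mathbb E[W_x\mid M]$. Then*
$$\mathbb E\sum_x\min\big(w_x^2/v,\ s_0|w_x|\big)\le8b.$$

*Proof.* Fix a value $\sigma$ of $M$, with probability $\pi>0$. Set $s_x=\min((w_x)_+/(2v),s_0)$. By Jensen's inequality and Fact 2,
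$$\exp\Big(\sum_xs_xw_x\Big)\le\mathbb E\Big[\exp\Big(\sum_xs_xW_x\Big)\ \Big|\ M=\sigma\Big]\le\frac1\pi\exp\Big(v\sum_xs_x^2\Big).$$
Since $vs_x^2\le s_xw_x/2$, we get $\sum_xs_xw_x\le2\ln(1/\pi)$. The coordinates with $w_x>0$ therefore contribute at most $4\ln(1/\pi)$ to the sum in the lemma. The same argument bounds the negative coordinates. Averaging over $\sigma$ gives $8H(M)\le8b$. ∎
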